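# Model Counting in FO² with Cardinality Constraints and Counting Quantifiers: Tight Lower Bounds for Sums of Factorials and Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Malhotra and Serafini express the model count of a two-variable sentence as a multiple sum. We prove unconditional lower bounds on the size of such sums. We first consider closed forms that sum an integer-valued ratio of factorials of affine forms, times an expression in powers, over a range given by linear inequalities and congruences. For every $u\ge2$, there is a universal FO² sentence with $2^u$ valid 1-types and one linear cardinality constraint whose unweighted count needs $2^u-2$ summation indices in every such closed form with rational constants. This is exactly the number in their formula. With one counting quantifier, we give an explicit sentence that needs exactly $2^u-2$ indices even with complex constants.

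We then put indeterminate weights on pairs of elements, and allow any summands that satisfy linear differential equations of bounded order and degree in the weights. In this setting, the known number of nonzero summands is optimal up to a constant factor for every universal FO² sentence with unary cardinality constraints. Moreover, $u$ unary predicates and $q$ existential conjuncts can require $\Theta(n^{2^{u+q}-1})$ summands.

## Introduction

Exact inference in many statistical relational models reduces to *Weighted First-Order Model Counting* (WFOMC), the evaluation of

$$\mathrm{WFOMC}(\Phi,w,n)=\sum_{\omega\models\Phi}w(\omega)$$

over the models of a sentence $\Phi$ on $n$ labelled elements. The case $w=1$ is denoted $\mathrm{FOMC}(\Phi,n)$.

Malhotra and Serafini (2022) study this problem through closed forms. Let $\Phi=\forall xy.\phi(x,y)$ be *pure universal*, that is, let $\phi$ be quantifier-free. A *valid 1-type* is a truth assignment to the atoms in $x$ alone that satisfies $\phi(x,x)$. Number the valid 1-types $0,\dots,p-1$. Let $n_{ij}$ be the number of ways to interpret the binary atoms between two distinct elements of types $i$ and $j$ so that $\phi$ holds in both directions. For a cardinality constraint $\rho$ on unary predicates, their extension of the formula of Beame et al. (2015) reads

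$$\mathrm{FOMC}(\Phi\wedge\rho,n)=\sum_{\substack{k_0+\dots+k_{p-1}=n\\ \mathbf k\models\rho}}\binom n{\mathbf k}\prod_{i\le j}n_{ij}^{\mathbf k(i,j)}, \tag{1}$$

where $\mathbf k(i,i)=\binom{k_i}2$ and $\mathbf k(i,j)=k_ik_j$ for $i<j$. They handle each existential conjunct by inclusion–exclusion over a new unary predicate, which can double $p$.

The number of indices in (1) can be exponential in the number of predicates. Multiple sums often collapse through combinatorial identities, so one may hope for a much shorter formula. We show that, in two broad classes of formulas, there is none in general.

1. *With a cardinality constraint, no index can be saved.* We allow sums of integer-valued factorial ratios and powers over linear ranges (Definition 1). Under one linear equation on unary cardinalities, (1) has $p-2$ free indices. For some fixed unweighted sentences, every closed form with rational constants needs $p-2$ indices, and has $\Omega(n^{p-2})$ summands for infinitely many $n$ (Corollary 1).

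2. *With a counting quantifier, complex constants do not help either.* An explicit sentence with $u\ge2$ unary predicates, one quantifier $\exists^{=1}$ and one linear constraint needs exactly $2^u-2$ indices in the same class, with arbitrary complex constants (Theorem 2).

3. *With indeterminate weights on pairs, the number of summands is optimal up to a constant factor.* Here a summand may be any function of the weights that satisfies linear differential equations of bounded order and degree. The bound holds for every pure universal sentence with unary constraints (Corollary 2). In the worst case, the doubling caused by each existential conjunct is also necessary (Theorem 4).

Summands may cancel in all three results. The first two do not cover formulas containing factorials of quadratic forms, which Malhotra and Serafini use for constraints on binary predicates. The third does, since it places no restriction on numerical coefficients. None of the results is a lower bound on running time.

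After the related work, we define closed forms and prove a rank bound that all of them satisfy. We apply it to cardinality constraints and then to counting quantifiers. The last part of the paper treats weights.

## Related Work

Polynomial-time WFOMC was established for FO² by Van den Broeck (2011) and Van den Broeck, Meert and Darwiche (2014). Kuželka (2021) extended it to counting quantifiers. The degree of the polynomial has since been reduced by van Bremen and Kuželka (2021) and by Tóth and Kuželka (2024). Zheng et al. (2026) bound it by a width parameter of the matrix $(n_{ij})$. These are all upper bounds.

On the negative side, Beame et al. (2015) prove hardness for a three-variable sentence, and for FO² when the sentence is part of the input. Meng et al. (2026) prove exponential lower bounds for DNNF representations of grounded FO² sentences. Neither result limits formulas for the count of a fixed two-variable sentence, and we know of no earlier lower bound on their number of indices.

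In symbolic summation, one can decide whether a proper hypergeometric sum equals a sum-free hypergeometric expression (Petkovšek, Wilf and Zeilberger 1996). One can also minimize the depth of indefinite nested sums (Schneider 2013). Our sums are definite, and factors such as $2^{k^2}$ and $k^k$ are not hypergeometric.

We borrow several tools. The rank we use is the standard one for regular sequences (Allouche and Shallit 1992). Digit recurrences for constant terms of powers are well known (Rowland and Zeilberger 2014; Samol and van Straten 2015). Bostan, Straub and Yurkevich (2023) use congruences to rule out constant-term representations. What we add is that the growth of the rank with the prime measures the number of indices. For weights, we use shifted partial derivatives (Kayal 2012) and the dimension count for D-finite functions of Lipshitz (1988).

## Closed Forms for FOMC

Throughout, $\mathbb N=\{0,1,\dots\}$ and $0^0=1$. We work with the constraint $\rho:\ \sum_i ik_i=n$, and write

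$$K_n=\Big\{\mathbf k\in\mathbb N^p:\ \sum_ik_i=\sum_i ik_i=n\Big\}.$$

On $K_n$ we have $k_0=\sum_{i\ge2}(i-1)k_i$ and $k_1=n-\sum_{i\ge2}ik_i$. A sum over $K_n$ therefore has the $p-2$ free indices $k_2,\dots,k_{p-1}$, and $|K_n|=\Theta(n^{p-2})$.

**Example 1.** Take unary predicates $A_1,\dots,A_u$ and let $p=2^u$. The *colour* of an element is the number in $\{0,\dots,p-1\}$ whose binary digits are its truth values. If $k_i$ counts the elements of colour $i$, then $\rho$ is the linear cardinality constraint $\sum_j2^{j-1}|A_j|=n$.

Abbreviate $\bigwedge_j(A_j(x)\leftrightarrow A_j(y))$ by $x\sim y$. For an integer $b\ge2$, let $\Phi_b$ be

$$\forall xy.\bigwedge_{1\le s<b}\big(R_s(x,y)\to x\ne y\wedge x\sim y\big)\wedge\bigwedge_{1\le s<t<b}\neg\big(R_s(x,y)\wedge R_t(x,y)\big).$$

Its valid 1-types are the colours, with $n_{ii}=b^2$ and $n_{ij}=1$ for $i\neq j$. Formula (1) gives

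$$\mathrm{FOMC}(\Phi_b\wedge\rho,n)=\sum_{\mathbf k\in K_n}\binom n{\mathbf k}\,b^{\sum_ik_i(k_i-1)}. \tag{2}$$

For $u=b=2$, the values at $n=1,2,3,4$ are $1,6,82,4288$.

**Definition 1 (Closed form).** Let $v=(n,m_1,\dots,m_t)$, and let $a_1,\dots,a_s$ be affine forms in $v$ with rational coefficients. Suppose that the *range*

$$P=\{v\in\mathbb N\times\mathbb Z^t:\ a_1(v),\dots,a_s(v)\in\mathbb N\}$$

has finitely many points for each $n$. A *basic sum* is an expression

$$\sum_{m:\,(n,m)\in P}B(v)\,E(v)\prod_jc_j^{a_j(v)},\qquad B(v)=\prod_j\big(a_j(v)!\big)^{\epsilon_j},$$

subject to the following conditions.

- The $\epsilon_j$ are integers, the $c_j$ are nonzero complex constants, and $B$ takes integer values on $P$.
- $E$ is built from complex constants, the variables and powers $c^{Q(v)}$, using addition, multiplication and the operations $G\mapsto G^{a_j(v)}$. Here $c\ne0$ is a constant, and $Q$ is a rational polynomial with integer values on $P$.

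The *dimension* of a basic sum is the number of indices $m_i$ that occur in an exponent within $E$. A *closed form* for $f:\mathbb N\to\mathbb Z$ is a finite sum of basic sums that equals $f(n)$ for all large $n$. Its dimension is the largest of their dimensions. It is *rational* if all its constants are rational.

The conditions $a_j(v)\in\mathbb N$ express linear inequalities, equations and congruences. The summands may contain signs, multinomial coefficients, Catalan numbers, and powers such as $2^{k^3}$, $k^k$ and $(2^k+3^m)^{n-k}$. Products of sums can be multiplied out, which adds their dimensions. Raising a sum with a variable range to a variable power is not allowed.

The dimension is at most the number of indices, and may be much smaller, because indices outside the exponents of $E$ are not counted. Formula (2) is a rational closed form with $p-2$ indices.

Fix a closed form. Let $N$ be a common denominator of the coefficients of all its forms $a_j$ and polynomials $Q$. Let $\mathcal R\subset\mathbb C$ be the ring generated by its nonzero constants and their inverses. Call a prime $\ell$ *admissible* if $\ell\nmid N$ and there is a ring homomorphism $\mathcal R\to\mathbb F_\ell$.

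For a rational closed form, all large primes are admissible. In general, infinitely many are. Indeed, by the Nullstellensatz, $\mathcal R$ maps to a number field, and hence to $\mathbb Z[\vartheta,1/M]$ for some algebraic integer $\vartheta$ and integer $M\ge1$. The minimal polynomial of $\vartheta$, like every nonconstant integer polynomial, has a root modulo infinitely many primes.

For a prime $\ell$ and $e\ge1$, define the following matrix over $\mathbb F_\ell$:

$$H_{\ell,e}(f)=\big(f(r+\ell^ey)\big)_{0\le r<\ell^e,\ y\in\mathbb N}.$$

Its rows are indexed by the low base-$\ell$ digits of the domain size, and its columns by the high digits.

**Lemma 1.** *If $f$ has a closed form of dimension $d$, there is a constant $C$ such that*

$$\operatorname{rank}H_{\ell,e}(f)\le C\ell^{d+1}$$

*for every admissible prime $\ell$ and every $e\ge1$.*

*Proof.* Rank is subadditive, and changing finitely many values of $f$ affects a bounded number of columns. It therefore suffices to treat one basic sum, with its values mapped to $\mathbb F_\ell$. Put $L=\ell^e$ and write $v=v'+Lv''$, where all coordinates of $v'$ lie in $\{0,\dots,L-1\}$. We will partition $P$ into $O(\ell^{d+1})$ product sets, on each of which the summand factors.

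*The range.* Since $\gcd(L,N)=1$, there is a unique integer $\gamma_j=\gamma_j(v')$ for which

$$\alpha_j=a_j(v')-L\gamma_j/N$$

is an integer in $[0,L)$. As $|a_j(v')|=O(L)$, the vector $\gamma$ takes a number of values bounded independently of $\ell$ and $e$. Fix a value that occurs, and let $X$ be the set of all $v'$ having this value. Put

$$\beta_j=\gamma_j/N+a_j(v'')-a_j(0),\qquad\text{so that}\qquad a_j(v)=\alpha_j+L\beta_j.$$

We have $N\beta_j\in\mathbb Z$, $\gcd(L,N)=1$ and $0\le\alpha_j<L$. Hence $a_j(v)\in\mathbb N$ if and only if $\beta_j\in\mathbb N$. The part of $P$ with $v'\in X$ is thus a product $X\times Y$, where $Y$ consists of the $v''\in\mathbb N\times\mathbb Z^t$ with all $\beta_j\in\mathbb N$.

*The factorials.* By Lucas' theorem, $\binom{\alpha_j+L\beta_j}{\alpha_j}\equiv1\pmod\ell$. On $X\times Y$ we can therefore write $B(v)=B'(v')B''(v'')U(v)$, where

$$B'=\prod_j(\alpha_j!)^{\epsilon_j},\qquad B''=\prod_j\big((L\beta_j)!\big)^{\epsilon_j},$$

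and $U$ is a ratio of integers congruent to $1$ modulo $\ell$. Since $B$ is an integer, $B'B''$ has nonnegative $\ell$-adic valuation on all of $X\times Y$. Let $\mu$ be the least valuation of $B'$ on the finite set $X$. Then both $\ell^{-\mu}B'$ and $\ell^\mu B''$ have nonnegative valuation, and the product of their reductions is $B\bmod\ell$. The factors $c_j^{a_j(v)}=c_j^{\alpha_j}c_j^{L\beta_j}$ split as well.

*The powers.* Partition $Y$ according to two pieces of data:

- the set $\{j:\beta_j=0\}$;
- the residues modulo $N(\ell-1)$ of the coordinates of $v''$ that correspond to $n$ and to the at most $d$ indices in the exponents of $E$.

There are at most $2^s(N\ell)^{d+1}$ classes. The vector $v'$ determines all variables modulo $\ell$. Together with the class of $v''$, it determines every exponent in $E$ modulo $\ell-1$, and it determines which $a_j(v)$ are zero. For $g\in\mathbb F_\ell$ and $a\in\mathbb N$, the power $g^a$ depends only on $g$, on $a\bmod(\ell-1)$ and on whether $a=0$. The bases of the powers $c^Q$ are units. By induction on the expression, $E(v)\bmod\ell$ depends only on $v'$ and the class of $v''$.

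On the product of $X$ with one class, the summand is now a function of $v'$ times a function of $v''$. Sum it over the $v'$ with first coordinate $r$ and the $v''$ with first coordinate $y$. The result is a function of $r$ times a function of $y$, so it contributes rank at most one. ∎

A lower bound on dimension also bounds the number of summands. We prove this in the appendix.

**Lemma 2.** *If every closed form for $f$ has dimension at least $d\ge1$, then every closed form for $f$ has $\Omega(n^d)$ summands for infinitely many $n$. The same holds within the class of rational closed forms.*

## Lower Bounds for Cardinality Constraints

We will expand model counts modulo $\ell$ in a family of independent sequences. For $\zeta\in\mathbb F_\ell^{p-1}$, put $\zeta^{\mathbf k}=\prod_{i\ge1}\zeta_i^{k_i}$ and $\Lambda_\zeta(z)=1+\sum_{i\ge1}\zeta_iz^i$. Define

$$\sigma_\zeta(n)=\sum_{\mathbf k\in K_n}\binom n{\mathbf k}\zeta^{\mathbf k}=[z^n]\,\Lambda_\zeta(z)^n\ \in\mathbb F_\ell.$$

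**Lemma 3.** *Let $\ell>p^2$ be prime and let $e=p\ell$. Let $\mathcal W$ be the set of integers in $[0,\ell^e)$ whose base-$\ell$ digits are all smaller than $p$. Then:*

1. *$\sigma_\zeta(w+\ell^ey)=\sigma_\zeta(w)\sigma_\zeta(y)$ for all $w\in\mathcal W$ and $y\in\mathbb N$;*
2. *the $\ell^{p-1}$ functions $\sigma_\zeta$ are linearly independent on $\mathcal W$.*

*Proof.* In characteristic $\ell$ we have $\Lambda_\zeta(z)^{r+\ell y}=\Lambda_\zeta(z)^r\Lambda_\zeta(z^\ell)^y$. If $r<p$, the first factor has degree below $\ell$. Comparing coefficients gives $\sigma_\zeta(r+\ell y)=\sigma_\zeta(r)\sigma_\zeta(y)$. Iterating over the digits of $w$ proves the first claim. It also shows that

$$\sigma_\zeta(w)=\prod_{j=1}^{p-1}\sigma_\zeta(j)^{t_j},$$

where $t_j$ is the number of digits of $w$ equal to $j$.

For $1\le j<p$, the value $\sigma_\zeta(j)$ is $j\zeta_j$ plus a polynomial in $\zeta_1,\dots,\zeta_{j-1}$. Hence $\zeta\mapsto(\sigma_\zeta(1),\dots,\sigma_\zeta(p-1))$ is a bijection of $\mathbb F_\ell^{p-1}$. Every vector $(t_j)\in\{0,\dots,\ell-1\}^{p-1}$ arises from some $w\in\mathcal W$. The matrix $(\sigma_\zeta(w))$ therefore contains, up to the order of its rows and columns, the $(p-1)$-st Kronecker power of the invertible Vandermonde matrix $(c^t)_{c\in\mathbb F_\ell,\,0\le t<\ell}$. ∎

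Consider the lattice $\Gamma=\{\mathbf k\in\mathbb Z^p:\sum_i(i-1)k_i=0\}$, with coordinates $k_1,\dots,k_{p-1}$. It contains every $K_n$.

**Theorem 1.** *Let $\Phi$ be a pure universal FO² sentence with $p\ge2$ valid 1-types. Suppose that $n_{ij}=b^{g_{ij}}$, where $b\ge2$ and $g_{ij}\ge0$ are integers and every $g_{ii}$ is even. Let $\nu$ be the rank of the bilinear form $(g_{ij})$ on $\Gamma$. Let $d$ be the least dimension of a rational closed form for $\mathrm{FOMC}(\Phi\wedge\rho,n)$. Then*

$$\nu/2-1\le d\le\min(\nu,\,p-2).$$

*If $b$ is a primitive root modulo infinitely many primes, then $d\ge\nu-1$.*

*Proof.* By (1), the count is

$$f(n)=\sum_{\mathbf k\in K_n}\binom n{\mathbf k}W(\mathbf k),\qquad W(\mathbf k)=b^{\frac12\mathbf k^{\mathsf T}g\mathbf k-\frac12\sum_ig_{ii}k_i}.$$

This shows $d\le p-2$. Next, choose a basis of $\Gamma$ whose last $p-1-\nu$ vectors span the radical of the form, and use the coordinates in this basis as indices. The quadratic part of the exponent involves only $\nu$ of them. The linear part can be placed in the factors $c_j^{a_j}$. Thus $d\le\nu$.

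For the lower bounds, take a prime $\ell>\max(p^2,b)$, and let $o$ be the multiplicative order of $b$ modulo $\ell$. The exponent of $W$ has integer coefficients, so $W\bmod\ell$ is a function on $\Gamma/(\ell-1)\Gamma$. The characters $\mathbf k\mapsto\zeta^{\mathbf k}$, for $\zeta\in(\mathbb F_\ell^\times)^{p-1}$, form a basis of the $\mathbb F_\ell$-valued functions on this group. Write

$$W(\mathbf k)=\sum_\zeta c_\zeta\zeta^{\mathbf k},\qquad\text{so that}\qquad f\equiv\sum_\zeta c_\zeta\sigma_\zeta\pmod\ell.$$

Let $J$ be the number of nonzero coefficients $c_\zeta$. By Lemma 3, the submatrix of $H_{\ell,e}(f)$ on $\mathcal W\times\mathcal W$ has entries $\sum_\zeta c_\zeta\sigma_\zeta(w)\sigma_\zeta(y)$, and its rank is $J$.

By the independence of characters, $J$ is also the rank of the matrix $(W(\mathbf k+\mathbf k'))$. Let $G$ be the Gram matrix of $g$ on $\Gamma$. In the coordinates of $\Gamma$,

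$$W(\mathbf k+\mathbf k')=W(\mathbf k)\,W(\mathbf k')\,b^{\mathbf k^{\mathsf T}G\mathbf k'}.$$

The first two factors only rescale rows and columns by units. The rows of the remaining matrix are characters, and two of them coincide exactly when the vectors $G\mathbf k$ agree modulo $o$. Hence $J$ is the size of the image of $G$ modulo $o$.

Choose a $\nu\times\nu$ submatrix of $G$ with determinant $\Delta\ne0$. By the adjugate identity, its image contains $\Delta\cdot(\mathbb Z/o)^\nu$. Lemma 1 now gives, for all large primes $\ell$,

$$(o/|\Delta|)^\nu\le J\le C\ell^{d+1}. \tag{3}$$

If $o=\ell-1$ for infinitely many $\ell$, then (3) gives $d\ge\nu-1$.

For arbitrary $b$, the primes with $o\le T$ divide $\prod_{t\le T}(b^t-1)$, so there are at most $T^2\log_2b$ of them. Fix a small $\delta>0$ and put $T=X^{1/2-\delta}$. As $X\to\infty$, almost all primes $\ell\le X$ satisfy $o>T\geq\ell^{1/2-\delta}$. Hence (3) gives $d+1\ge\nu(1/2-\delta)$, and we let $\delta\to0$. ∎

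Heath-Brown (1986) proved that every prime $b$, with at most two exceptions, is a primitive root modulo infinitely many primes.

**Corollary 1.** *There is $b\in\{2,3,5\}$ such that, for every $u\ge2$, every rational closed form for $\mathrm{FOMC}(\Phi_b\wedge\rho,n)$ has dimension at least $2^u-2$, and has $\Omega(n^{2^u-2})$ summands for infinitely many $n$. Formula (2) attains both bounds.*

*Proof.* For $\Phi_b$, the matrix $g$ is twice the identity. It is positive definite, so $\nu=2^u-1$. Apply Heath-Brown's theorem, Theorem 1 and Lemma 2. ∎

**Example 2** (Example 1 continued). The count (2) equals

$$n!\,[s^nz^n]\prod_{i=0}^{p-1}\ \sum_{k=0}^n\frac{b^{k(k-1)}}{k!}(sz^i)^k.$$

Multiplying the factors one at a time, truncated at degree $n$ in each variable, takes $O(pn^3)$ arithmetic operations. So for the base $b$ of Corollary 1, dynamic programming achieves exponent $3$, while term-by-term evaluation of any rational closed form has exponent at least $2^u-2$.

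## Lower Bounds for Counting Quantifiers

Corollary 1 does not identify $b$, and it requires rational constants. A counting quantifier removes both restrictions. With the colours of Example 1, let

$$\Psi=\forall xy.\big(R(x,y)\to x\sim y\big)\ \wedge\ \forall x\exists^{=1}y.R(x,y).$$

A model of $\Psi$ is a colouring together with a map from each colour class to itself. Therefore

$$\mathrm{FOMC}(\Psi\wedge\rho,n)=\sum_{\mathbf k\in K_n}\binom n{\mathbf k}\prod_{i=0}^{p-1}k_i^{k_i}. \tag{4}$$

**Theorem 2.** *For every $u\ge2$, every closed form for $\mathrm{FOMC}(\Psi\wedge\rho,n)$, with arbitrary complex constants, has dimension at least $2^u-2$, and has $\Omega(n^{2^u-2})$ summands for infinitely many $n$. Formula (4) attains both bounds.*

In the proof, the last digits of the $k_i$ play the role that the powers of $b$ played above. Fix a prime $\ell>p^2$ and let $\mathcal K=\bigcup_{0\le r<\ell/p}K_r$. All entries of vectors in $\mathcal K$ are smaller than $\ell$. For $\kappa\in\mathcal K$, define $\zeta(\kappa)\in\mathbb F_\ell^{p-1}$ by

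$$\zeta(\kappa)_i=\kappa_i\kappa_0^{i-1}.$$

Call $\kappa\in K_r\subseteq\mathcal K$ *isolated* if $\kappa_0\ne0$ and no other $\kappa'\in K_r$ has $\zeta(\kappa')=\zeta(\kappa)$.

**Lemma 4.** *For fixed $p\ge4$, the isolated vectors give $\Omega(\ell^{p-1})$ distinct values $\zeta(\kappa)$ as $\ell\to\infty$.*

*Proof.* Every choice of $\kappa_1,\dots,\kappa_{p-1}$ in $[0,\ell/p^3)$ extends to a vector of $\mathcal K$. Thus $|\mathcal K|\ge(\ell/p^3)^{p-1}$. At most $\ell$ vectors have $\kappa_0=0$, since this forces $\kappa_i=0$ for $i\ge2$.

Suppose that $\kappa\ne\kappa'$ lie in the same $K_r$, that $\kappa_0\ne0$, and that $\zeta(\kappa)=\zeta(\kappa')$. Some $\kappa_i$ with $i\ge2$ is nonzero, so $\kappa_0'\ne0$. Put $\mu=\kappa_0/\kappa_0'\in\mathbb F_\ell^\times$. Then $\kappa_i'=\mu^{i-1}\kappa_i$ in $\mathbb F_\ell$ for all $i\ge0$, and $\mu\ne1$.

Both vectors satisfy $\sum_i(i-1)k_i=0$ and $\sum_iik_i=r$. Comparing these equations for $\kappa$ and $\kappa'$ gives

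$$\sum_{i\ge2}(i-1)(\mu^i-1)\kappa_i=0,\qquad\sum_{i\ge2}i(\mu^{i-1}-1)\kappa_i=0.$$

The minor of this system in the columns $i=2,3$ is

$$3(\mu^2-1)^2-4(\mu^3-1)(\mu-1)=-(\mu-1)^4\ne0.$$

Each $\mu$ thus accounts for at most $\ell^{p-3}$ vectors $\kappa$. It follows that all but at most $\ell+\ell^{p-2}$ vectors of $\mathcal K$ are isolated.

Finally, let $\zeta=\zeta(\kappa)$ with $\kappa_0\ne0$. The equation $\kappa_0=\sum_{i\ge2}(i-1)\kappa_i$ becomes

$$\kappa_0^{p-1}=\sum_{i\ge2}(i-1)\zeta_i\,\kappa_0^{p-1-i}.$$

Given $\zeta$, this leaves at most $p-1$ values of $\kappa_0$, and each of them determines $\kappa$. ∎

*Proof of Theorem 2.* Let $f(n)$ be the count (4), and let $n=r+\ell y$ with $0\le r<\ell/p$. Write $\mathbf k\in K_n$ as $\kappa+\ell\mathbf k'$, with $0\le\kappa_i<\ell$.

By Lucas' theorem, $\binom n{\mathbf k}$ vanishes modulo $\ell$ unless $\sum_i\kappa_i=r$. In that case it is congruent to $\binom r\kappa\binom y{\mathbf k'}$. Moreover, $\sum_ii\kappa_i\le(p-1)r<\ell$, so $\mathbf k\in K_n$ is equivalent to $\kappa\in K_r$ and $\mathbf k'\in K_y$.

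Fermat's little theorem gives $k_i^{k_i}\equiv\kappa_i^{\kappa_i}\kappa_i^{k_i'}$, and this also holds when $\kappa_i=0$. Since $k_0'=\sum_{i\ge2}(i-1)k_i'$, we have $\prod_{i\ge0}\kappa_i^{k_i'}=\zeta(\kappa)^{\mathbf k'}$ in $\mathbb F_\ell$. Altogether,

$$f(r+\ell y)\equiv\sum_{\kappa\in K_r}\binom r\kappa\Big(\prod_i\kappa_i^{\kappa_i}\Big)\sigma_{\zeta(\kappa)}(y)\pmod\ell.$$

Each coefficient in this sum is nonzero modulo $\ell$. Collect equal values of $\zeta(\kappa)$ and write the sum as $\sum_\zeta c_{r,\zeta}\sigma_\zeta(y)$. Then $c_{r,\zeta(\kappa)}\ne0$ for every isolated $\kappa\in K_r$.

Take $e$ and $\mathcal W$ from Lemma 3. For $w\in\mathcal W$, row $r+\ell w$ of $H_{\ell,e+1}(f)$ is the sequence

$$y\mapsto\sum_\zeta c_{r,\zeta}\,\sigma_\zeta(w)\,\sigma_\zeta(y).$$

The $\sigma_\zeta$ are independent on $\mathcal W$. So for fixed $r$, these rows span every $\sigma_\zeta$ with $c_{r,\zeta}\ne0$. Letting $r$ vary, the row space contains $\sigma_{\zeta(\kappa)}$ for every isolated $\kappa$. By Lemmas 3 and 4, its dimension is $\Omega(\ell^{p-1})$.

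A closed form of dimension $d$ has infinitely many admissible primes, so Lemma 1 gives $d+1\ge p-1$. The bound on summands follows from Lemma 2. ∎

## Weighted First-Order Model Counting

We now give each unordered pair of distinct elements an indeterminate weight that depends on its 2-type, and weight a model by the product over its pairs. This is one of the weight functions $w(\mathbf k,\mathbf h)$ of Malhotra and Serafini, where $\mathbf h$ lists the numbers of pairs of each 2-type.

It can also be realized with symmetric weights. To give weight $x$ to a class of pairs, add a predicate of weight $x/2$ that must hold in exactly one direction on those pairs, and nowhere else.

In this setting we need no cardinality constraint, and the formula may be chosen separately for each $n$.

**Definition 2 (Term).** Let $D\geq1$. A *term of complexity $D$* is an analytic function $T$ of the weights such that, for each weight $x$, it satisfies a nonzero equation $\sum_{j\le D}a_j\,\partial_x^jT=0$. The $a_j$ are polynomials in all the weights, of total degree at most $D$. Terms that are added must be defined on a common nonempty connected open set.

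Every scalar multiple of a monomial is a term of complexity $1$. A product $c\prod_jg_j^{e_j}$ of powers of polynomials is a term of complexity $D$ if $\sum_j\deg g_j\le D$, whatever the constant $c$ and the exponents $e_j$. This follows by taking logarithmic derivatives. A Jacobi polynomial of any degree in one weight is a term of complexity $2$.

**Theorem 3.** *For all $p,D\ge1$ there is $\varepsilon>0$ with the following property. Let $n\ge2$, let $K$ be a set of vectors in $\mathbb N^p$ with sum $n$, and let*

$$Z=\sum_{\mathbf k\in K}c_{\mathbf k}\prod_{i\le j}x_{ij}^{\mathbf k(i,j)},\qquad c_{\mathbf k}\in\mathbb C\setminus\{0\}.$$

*Then every expression of $Z$ as a sum of terms of complexity $D$ has at least $\varepsilon|K|$ terms. This remains true if complexity is measured after an invertible linear change of the variables.*

Let $V=\binom{p+1}2$ be the number of variables. In multi-index notation, put

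$$\mathcal D_t(T)=\operatorname{span}_{\mathbb C}\{x^\alpha\partial^\beta T:\ |\alpha|,|\beta|\le t\}.$$

This space is unchanged by invertible linear changes of variables, and its dimension is subadditive in $T$. The following standard estimate is proved in the appendix.

**Lemma 5.** *A term $T$ of complexity $D$ satisfies $\dim\mathcal D_t(T)\le D^V\big((VD+1)t+1\big)^V$.*

*Proof of Theorem 3.* Write $x_{ji}=x_{ij}$ and $M_{\mathbf k}=\prod_{i\le j}x_{ij}^{\mathbf k(i,j)}$. Consider the operators

$$\theta_i=2x_{ii}\partial_{x_{ii}}+\sum_{j\ne i}x_{ij}\partial_{x_{ij}}.$$

Since $k_i(k_i-1)+\sum_{j\ne i}k_ik_j=(n-1)k_i$, we have $\theta_iM_{\mathbf k}=(n-1)k_iM_{\mathbf k}$. For $\mathbf k\in K$, the operator

$$\prod_i\ \prod_{0\le a\le n,\ a\ne k_i}\big(\theta_i-(n-1)a\big)$$

therefore sends $Z$ to a nonzero multiple of $M_{\mathbf k}$. It has $pn$ factors, so it is a linear combination of operators $x^\beta\partial^\beta$ with $|\beta|\le pn$.

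Put $t=(p+V)n$. Then $\mathcal D_t(Z)$ contains $x^\alpha M_{\mathbf k}$ whenever $\mathbf k\in K$ and all entries of $\alpha$ are smaller than $(n-1)/(p+1)$. The eigenvalue of $\theta_i$ on this monomial lies in the interval $[(n-1)k_i,\ (n-1)(k_i+1))$. Hence the monomial determines $\mathbf k$, and then $\alpha$. These monomials are thus distinct, and

$$\dim\mathcal D_t(Z)\ge|K|\Big(\frac{n-1}{p+1}\Big)^V.$$

By Lemma 5, each term contributes at most $C'n^V$ to this dimension, where $C'$ depends only on $p$ and $D$. Dividing gives the result. ∎

**Corollary 2.** *Take any pure universal FO² sentence and any unary cardinality constraint, possibly trivial. Give weight $x_{ij}$ to each pair with 1-types $i$ and $j$. For fixed $D$ and all $n\geq2$, the least number of terms of complexity $D$ that sum to the weighted count is within a constant factor of the number of nonzero summands in (1).*

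*Proof.* The weighted count is (1) with $n_{ij}$ replaced by $n_{ij}x_{ij}$. Its summands are terms of complexity $1$, and Theorem 3 applies. ∎

We turn to existential quantifiers. In a language with $u$ unary predicates and binary predicates $R_1,\dots,R_q$, let

$$\Theta=\bigwedge_{l=1}^q\big(\forall x.\neg R_l(x,x)\ \wedge\ \forall x\exists y.R_l(x,y)\big).$$

For distinct elements $c$ and $c'$, the *view* from $c$ to $c'$ is the pair $(i,S)$, where $i$ is the colour of $c$ and $S=\{l:R_l(c,c')\}$. There are $p=2^{u+q}$ possible views. If the two views of a pair are $\pi$ and $\tau$, give it the indeterminate weight $y_{\pi\tau}=y_{\tau\pi}$.

**Theorem 4.** *Fix $u$, $q$ and $D$. With these weights, every expression of the weighted count of $\Theta$ as a sum of terms of complexity $D$ has $\Omega(n^{2^{u+q}-1})$ terms. For $D\ge\binom{p+1}2$, inclusion–exclusion attains this order.*

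*Proof.* We first derive the inclusion–exclusion formula of Malhotra and Serafini (2022, Theorem 2), with the sum over $\mathbf h$ carried out. Assign to each element $c$ a set $S_c\subseteq\{1,\dots,q\}$ with sign $(-1)^{|S_c|}$, and forbid $c$ to have an $R_l$-successor for $l\in S_c$. Summing over these sets leaves exactly the irreflexive structures that satisfy $\Theta$.

Label each element by its colour and its set. Given the labels, the pairs can be interpreted independently. A pair labelled $(i,S)$ and $(j,T)$ has total weight

$$x_{(i,S)(j,T)}=\sum_{S'\cap S=\emptyset}\ \sum_{T'\cap T=\emptyset}y_{(i,S')(j,T')}.$$

The weighted count is therefore

$$\sum_{\mathbf k}(-1)^{\sum_{i,S}|S|\,k_{(i,S)}}\binom n{\mathbf k}\prod_{\pi\le\tau}x_{\pi\tau}^{\mathbf k(\pi,\tau)},$$

where $\mathbf k$ ranges over all vectors in $\mathbb N^p$ with sum $n$. There are $\binom{n+p-1}{p-1}$ summands. Each is a nonzero constant times a product of powers of $\binom{p+1}2$ linear forms in the $y_{\pi\tau}$. This proves the upper bound.

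As symmetric matrices, $x=AyA^{\mathsf T}$, where

$$A=I_{2^u}\otimes\begin{pmatrix}1&1\\1&0\end{pmatrix}^{\otimes q}.$$

Since $A$ is invertible, $y\mapsto x$ is an invertible linear change of variables. Theorem 3 gives the lower bound. ∎

## Conclusion

Among rational closed forms in the sense of Definition 1, the formula of Malhotra and Serafini under the constraint $\sum_i ik_i=n$ has exactly the optimal number of indices in the worst case. One counting quantifier gives an explicit example whose optimal number of indices is unaffected by complex constants. With indeterminate pair weights and terms of bounded complexity, their sums over 1-types have the optimal order of length. This holds for every pure universal sentence with unary constraints, and in the worst case for existential quantifiers.

Two questions remain open for unweighted counts. The first is whether the bound on indices holds without a cardinality constraint. The second is whether it survives when summands may contain non-integral factorial ratios or factorials of quadratic forms.

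## Appendix

### Closed Forms for FOMC

*Proof of Lemma 2.* Each range is definable in Presburger arithmetic. Every such set is a finite disjoint union of sets

$$\{v_0+t_1v_1+\dots+t_\lambda v_\lambda:\ t_1,\dots,t_\lambda\in\mathbb N\}$$

with linearly independent integer vectors $v_1,\dots,v_\lambda$ (Ginsburg and Spanier 1966; Eilenberg and Schützenberger 1969). Pieces with $\lambda=0$ affect finitely many $n$ and can be dropped. In the other pieces, each of $v_1,\dots,v_\lambda$ has a positive first coordinate, because $n\ge0$ on the range and each $n$ has finitely many points.

We can therefore solve for $t_\lambda$ as a rational affine form in $n,t_1,\dots,t_{\lambda-1}$. After substitution, the sum over the piece is a basic sum with $\lambda-1$ indices, and any new constants are rational. By hypothesis, some piece has $\lambda\ge d+1$. That piece has $\Omega(X^{d+1})$ points with $n\le X$. Hence the number of summands at size $n$ is not $o(n^d)$. ∎

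### Weighted First-Order Model Counting

*Proof of Lemma 5.* Number the variables $1,\dots,V$. Let the equation for variable $i$ have order $r_i\le D$ and leading coefficient $a_i\ne0$. If some $r_i=0$, then $T=0$, so assume otherwise. Put $\Delta=\prod_ia_i$, which has degree at most $VD$. Let $F_m$ be the space of functions

$$\Delta^{-m}\sum_{\beta:\ \beta_i<r_i\text{ for all }i}g_\beta\,\partial^\beta T,$$

where the $g_\beta$ are polynomials of degree at most $mVD$. These spaces increase with $m$.

We show by induction on $|\beta|$ that $\partial^\beta T\in F_{|\beta|}$. This is clear if $\beta_i<r_i$ for all $i$. Otherwise, choose $i$ with $\beta_i\ge r_i$, and differentiate the $i$-th equation until its leading derivative is $\partial^\beta T$. This expresses $a_i\partial^\beta T$ through derivatives of smaller total order, with polynomial coefficients of degree at most $D$. Multiplying by $\Delta/a_i$ gives such an expression for $\Delta\,\partial^\beta T$, with coefficients of degree at most $VD$. The induction hypothesis now proves the claim.

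Every element of $\mathcal D_t(T)$ is thus $\Delta^{-t}$ times a combination of at most $D^V$ fixed derivatives, with polynomial coefficients of degree at most $(VD+1)t$. Counting their monomials gives the bound. ∎
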